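# The Hidden Objective and the Critical Reduction Factor of Masked Online Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization comes with three estimators of the codes. Only the simplest, the masked loss, can run on a stream of fresh samples, and it has no convergence theory. We determine what it computes when the codes are unpenalized. The algorithm ascends a log-determinant objective that differs from both the risk and the masked risk. It also has a critical reduction factor. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of the second-moment matrix of the data, let $k$ be the rank, and let each code use a fraction $1/r$ of the rows. If $r>1+\sigma_k/\sigma_p$, the learned subspace almost surely fails to converge, although the weights vanish. This threshold is sharp: exactly for $k=1$, and asymptotically in $p$ for every $k$. We also bound the excess risk of the limits, show that deleting one term of the update removes the threshold, and prove that elastic-net penalties can stabilize the dictionary only at a masked Gram eigenvalue of order at most the penalty parameter.

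## I. Introduction

Online matrix factorization [3] alternates between coding a new sample and regressing past samples on their codes. Mensch, Mairal, Thirion and Varoquaux [1] accelerate it by computing each code from a random subset of the rows. Their algorithm, SOMF, admits three estimators of the codes. Two of them store statistics for every sample and average the masks over repeated visits. These are the ones covered by the convergence theorem of [1].

The remaining estimator, the *masked loss* of [2], simply fits the code on the selected rows. It has no per-sample storage and is the only one of the three that applies when samples never return. According to [1], its iterates approach a critical point and may then oscillate. We ask whether this algorithm converges, and what it optimizes if it does.

Stochastic majorization-minimization [4] and its extensions [1], [5], [6] obtain convergence from surrogates that are tight, at least asymptotically or in expectation. Here the error in the code never vanishes and biases the surrogate.

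The closest algorithms come from subspace tracking. Without masks or penalties, online matrix factorization is essentially PAST [7]. The missing-data methods of [8], [9] use masked codes, but fit each row of the dictionary only on the samples in which it was observed. Both of their steps therefore decrease one masked loss, and [9] proves convergence to its stationary points. Masked sparse coding [11] also starts from an explicit loss. Wang, Eldar and Lu [10] find phase transitions for missing-data trackers in a high-dimensional limit, in terms of a constant step size or discount factor. SOMF behaves differently because its two steps use different losses: the codes see masked samples, whereas the dictionary is regressed on complete ones.

*Contribution.* For unpenalized codes, we show that the algorithm nevertheless has an objective,

$$\Phi(D)=\mathbb E\log\det(D^\top MD)-\log\det(D^\top\Sigma^{-1}D),\tag{1}$$

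where $M$ is the random mask and $\Sigma=\mathbb E[xx^\top]$. Every limit is a stationary point of $\Phi$ at which the mask noise in the codes does not exceed their signal. Conversely, strict local maxima at which the noise is smaller than the signal attract the iterates. The threshold $1+\sigma_k/\sigma_p$ follows from this characterization. All results hold with or without the frozen rows of SOMF.

The shrinkage behind the threshold is the attenuation bias of regression on noisy covariates [12]. Our proofs use the classical recursive least-squares identities and a standard trapping argument from stochastic approximation [13].

*Notations.* For $S\subset\{1,\dots,p\}$, $P_S$ is the $p\times p$ projector onto the coordinates in $S$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p$. We write $\Lambda_1$ and $\Lambda_2$ for the diagonal matrices of the first $k$ and the last $p-k$ of them. The columns of $V\in\mathbb R^{p\times k}$ are $k$ leading orthonormal eigenvectors. The $\sigma$-algebra $\mathcal F_t$ is generated by the first $t$ iterations.

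## II. Prior art: online factorization with the masked loss

### A. Problem statement

The problem of [1] is to minimize

$$\bar f(D)=\mathbb E\min_{\alpha\in\mathbb R^k}\Big(\tfrac12\|x-D\alpha\|_2^2+\lambda\Omega(\alpha)\Big),\qquad \Omega(\alpha)=(1-\nu)\|\alpha\|_1+\tfrac\nu2\|\alpha\|_2^2,$$

over dictionaries $D\in\mathbb R^{p\times k}$ with bounded atoms. Except in Section IV-D, we take $\lambda=0$. The risk then depends only on $\mathcal U=\operatorname{span}D$, so we drop the bound on the atoms. We measure accuracy by

$$\mathcal E(\mathcal U)=\mathbb E\operatorname{dist}(x,\mathcal U)^2-\sum_{j>k}\sigma_j=2\big(\bar f(D)-\min\bar f\big).$$

### B. The algorithm

Iteration $t$ draws a sample $x_t$ and a set $S_t$ of $q=p/r$ rows. With $M_t=rP_{S_t}$, it computes

$$\begin{aligned}
\alpha_t&=(D_{t-1}^\top M_tD_{t-1})^{-1}D_{t-1}^\top M_tx_t,\\
\bar B_t&=(1-w_t)\bar B_{t-1}+w_tx_t\alpha_t^\top,\\
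\bar C_t&=(1-w_t)\bar C_{t-1}+\theta\,w_t\alpha_t\alpha_t^\top .
\end{aligned}\tag{2}$$

Here $\theta=1$, except where we explicitly consider the variant $\theta=0$. The surrogate is minimized by $D_t^\star=\bar B_t\bar C_t^{-1}$. The dictionary is updated either fully or with frozen rows:

$$D_t=D_t^\star\qquad\text{or}\qquad D_t=P_{S_t}D_t^\star+(I-P_{S_t})D_{t-1}.\tag{3}$$

The second choice is Algorithm 3 of [1] with estimator (a), with the dictionary step solved exactly. We use masks of fixed size, since a Bernoulli mask may select too few rows to define an unpenalized code. We write $\mathcal U_t=\operatorname{span}D_t$.

A dictionary, or its span, is *regular* if $P_SD$ has rank $k$ whenever $|S|=q$. We assume the following throughout.

**(A)** The samples are i.i.d., bounded, and have a density. The sets $S_t$ are i.i.d., independent of the samples, and uniform among sets of size $q$, where $k<q<p$.

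**(B)** The weights are $w_t=(t+t_0)^{-u}$, with $u\in(\frac12,1]$ and $t_0\ge1$. The dictionary $D_0$ is regular, $\bar C_0\succ0$, and $\bar B_0=D_0\bar C_0$.

These assumptions imply that $\Sigma\succ0$ and that all iterates are almost surely regular. Indeed, for fixed masks, $\det(D_t^\top P_SD_t)$ is a rational function of $(x_1,\dots,x_t)$. It is nonzero at the origin, where $D_t=D_0$.

## III. A hidden objective for the masked loss

### A. Signal and noise in a masked code

At a regular dictionary, the code is $W_M^\top x$, where $W_M=MD(D^\top MD)^{-1}$. Define

$$W=\mathbb E\,W_M,\qquad H=W^\top\Sigma W,\qquad N=\mathbb E\big[(W_M-W)^\top\Sigma(W_M-W)\big].$$

Note that $D^\top W_M=D^\top W=I$. The second moment of the code is $H+N$. We call $H$ the *signal*, since it survives averaging over masks, and $N$ the *noise*. The second moment of the reconstruction error is

$$R=\mathbb E\big[(I-DW_M^\top)\,\Sigma\,(I-W_MD^\top)\big].$$

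The matrix $R$, the function $\Phi$ and the condition $N\preceq H$ depend only on the span of $D$. As a map from subspaces to $[-\infty,\infty)$, $\Phi$ is continuous. It is finite exactly at the regular subspaces, where it is smooth.

To interpret $\Phi$, choose the basis so that $D=\Sigma^{1/2}O$ with $O^\top O=I$. Then $\Phi=\mathbb E\log\det(O^\top\Sigma^{1/2}M\Sigma^{1/2}O)$. Principal component analysis maximizes the same expression with the expectation moved inside the determinant.

**Lemma 1.** *Let $D$ be regular and set $\beta=(r-1)\sigma_p/\sigma_1$.*

1. *We have $N\succeq(r-1)\sigma_pW^\top W\succeq\beta H$.*
2. *$D$ is stationary for $\Phi$ if and only if the columns of $\Sigma W$ lie in $\operatorname{span}D$. In that case $\Sigma W=DH$ and $H=(D^\top\Sigma^{-1}D)^{-1}$.*
3. *We have $R\preceq\Sigma$ if and only if $D$ is stationary for $\Phi$ and $N\preceq H$.*

### B. Why a threshold appears

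The following heuristic is not used in the proofs. Take $k=1$ and equal weights, and hold the direction of the atom at a stationary unit vector $v$. Put $b=\sum_s v^\top x_s\alpha_s$ and $c=\sum_s\alpha_s^2$, so that the atom is $(b/c)v$. On average,

$$\dot b=H\,c/b,\qquad \dot c=(H+N)\,c^2/b^2 .$$

Hence $c\propto b^{1+N/H}$ and $\dot b\propto b^{N/H}$. The atom shrinks, and this inflates later codes. When $N>H$, the equation blows up in finite time. Recent codes then outweigh the whole past, and the algorithm stops averaging.

## IV. Convergence analysis

We begin with the threshold and its sharpness, and then give the general results from which they follow. All proofs are in the appendices.

### A. The critical reduction factor

**Proposition 1 (Threshold).** *The following hold almost surely.*

1. *If $r>1+\sigma_k/\sigma_p$, then $(\mathcal U_t)_t$ does not converge.*
2. *If $r>1+\sigma_{k+1}/\sigma_p$ and $\mathcal U_t\to\mathcal U$, then*
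$$\mathcal E(\mathcal U)\le\frac{k\,\sigma_{k+1}^2}{(r-1)\sigma_p-\sigma_{k+1}}.$$

Neither statement requires incoherence or a good initialization. The second bound improves as fewer rows are used, because heavier subsampling leaves only accurate subspaces as possible limits. For example, if $\sigma_{k+1}=\sigma_p$ and $r>2$, the risk of any limit is within a factor $1+\frac{k}{(r-2)(p-k)}$ of the optimum.

For sharpness, we require every mask to see the principal subspace, in the spirit of the Gram matrix assumption of [1].

**(C)** There is $\rho\in(0,1]$ such that $V^\top MV\succeq\rho I$ for all masks.

Let $v_1,\dots,v_p$ be the rows of $V$, and put

$$\chi=\sum_i\|v_i\|_2^4,\qquad \Phi^\star=\sum_{j\le k}\log\sigma_j .$$

**Proposition 2 (Sharpness).** *Fix $k$, $r$, $\rho$ and $\sigma_1\ge\dots\ge\sigma_k>\sigma>0$ with $r<1+\sigma_k/\sigma$. There are $\varepsilon,\chi_0>0$, independent of $p$, with the following property. Suppose that $\sigma_{k+1}=\dots=\sigma_p=\sigma$, that (C) holds, and that $\chi\le\chi_0$.*

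*Then $\Phi$ has a unique maximizing subspace, and $\Phi(V)>\Phi^\star-\varepsilon$. Whenever $\Phi(D_0)>\Phi^\star-\varepsilon$, the sequence $\mathcal U_t$ converges to that maximizer with probability tending to one as $t_0\to\infty$.*

*If $k=1$ and all entries of $V$ are $\pm p^{-1/2}$, the condition on $\chi$ is unnecessary.*

Such models exist for every $k$. Take $m\ge kr$ vectors of $\mathbb R^k$, any $k$ of which are independent. Repeat each as a row $p/m$ times, and orthonormalize the columns. Every mask contains at least $p/m^2$ copies of each of $k$ distinct vectors. Thus (C) holds uniformly in $p$, while $\chi=O(1/p)$.

### B. Limits and attractors

**Proposition 3 (Possible limits).** *Almost surely, if $\mathcal U_t$ converges, then its limit is regular, is stationary for $\Phi$, and satisfies $N\preceq H$.*

No conditioning of $D_t$ or $\bar C_t$ is assumed. This matters, since $D_t$ tends to zero in the convergent runs constructed below. Define

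$$\Gamma_\theta(D)=2(D^\top\Sigma^{-1}D)^{-1}-\theta(H+N).$$

Its positive definiteness depends only on the span of $D$. By Lemma 1, $\Gamma_1=H-N$ at stationary points.

**Proposition 4 (Convergence).** *Let $\theta\in\{0,1\}$ and $a<\Phi(D_0)$. Let $\mathcal K$ be the connected component of $\{\Phi\ge a\}$ containing $\mathcal U_0$, and suppose that $\Gamma_\theta\succ0$ on $\mathcal K$. There is a constant $c$, independent of $t_0$, such that with probability at least $1-c\sum_tw_t^2$:*

1. *$\mathcal U_t$ stays in $\mathcal K$, $\Phi(\mathcal U_t)$ converges, and every limit point of $(\mathcal U_t)_t$ is stationary for $\Phi$;*
2. *if $\theta=1$, then $D_t\to0$.*

This gives a converse to Proposition 3. Let $\mathcal U$ be a strict local maximum of $\Phi$ with $N\prec H$. Since $e^\Phi$ is semialgebraic, $\Phi$ has finitely many stationary values. For $a$ close to $\Phi(\mathcal U)$, the component containing $\mathcal U$ is therefore a small neighborhood with no other stationary point, on which $\Gamma_1\succ0$. Runs started near $\mathcal U$ converge to it with probability tending to one as $t_0\to\infty$.

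The proposition also gives a remedy. Since $\Gamma_0\succ0$ everywhere, deleting $\alpha_t\alpha_t^\top$ from (2) yields conclusion 1 for **every reduction factor and every regular initialization**. For $u=1$, the resulting update is

$$D_t^\star=D_{t-1}^\star+t_0^{-1}x_t\alpha_t^\top\bar C_0^{-1},$$

an unnormalized relative of Oja's rule [14].

### C. Accuracy of the hidden objective

**Proposition 5 (Excess risk).** *Every regular subspace satisfies*

$$\mathcal E(\mathcal U)\le\sigma_{k+1}\big(e^{\Phi^\star-\Phi(\mathcal U)}-1\big).$$

*Under (C), we have $\Phi^\star-\Phi(V)\le\delta:=(r-1)\chi\log(e/\rho)$. Hence every maximizer of $\Phi$ satisfies $\mathcal E\le\sigma_{k+1}(e^\delta-1)$.*

If $\max_i\|v_i\|_2^2\le\mu k/p$, then $\delta\le\mu k^2\log(e/\rho)/q$. The bound needs no spectral gap and scales with $\sigma_{k+1}$ rather than $\sigma_1$.

The bias is small but need not vanish. Take $k=1$ in Proposition 2 and suppose that $|v_i|>|v_j|>0$. At $D=V$, the $i$-th entry of $W$ is $v_im_i$, where $m_i=\mathbb E[\mathbf 1_{i\in S}/\|P_SV\|_2^2]$. Exchanging $i$ and $j$ in the masks shows that $m_i<m_j$. So $W$ is not parallel to $V$, and $V$ is not stationary for $\Phi$. The other stationary directions of $\bar f$ are orthogonal to $V$, whereas the maximizer of $\Phi$ is close to $V$. The limit of the algorithm is thus not stationary for $\bar f$.

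### D. Penalized codes

We now restore the penalty $\lambda\Omega$ and the constraints $\|d^{(j)}\|_2\le1$ on the atoms. The dictionary step is again solved exactly, on all rows or on the selected ones.

**Proposition 6 (Penalized limits).** *Let $\lambda\ge0$ and $\nu\in[0,1]$. Almost surely, if $D_t$ converges to a regular $D$, then the penalized masked code $\alpha$ at $D$ satisfies $\mathbb E[\alpha\alpha^\top]\preceq H$, and*

$$\min_M\lambda_{\min}(D^\top MD)\le\lambda\,\frac{\nu+(1-\nu)\sigma_p^{-1/2}}{\sqrt{1+\beta}-1}.$$

*If $\nu=1$, then $D$ is also a stationary point of $\mathbb E\log\det(D^\top MD+\lambda I)$ among dictionaries with the same matrix $D^\top\Sigma^{-1}D$.*

The unpenalized code has second moment $H+N$. However small $\lambda$ is, the dictionary can therefore settle only where the penalty removes at least $N$ from that second moment.

## V. Conclusion

With unpenalized codes, the masked loss turns SOMF into an ascent method for $\Phi$. It can settle only where the mask noise does not exceed the signal, and this gives the critical reduction factor $1+\sigma_k/\sigma_p$.

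The threshold is proved for single samples and exact, unconstrained dictionary steps. Below it, our convergence theorem for the unmodified algorithm needs a suitable initialization and small initial weights. For $\lambda>0$ we obtain necessary conditions on limits, and convergence itself remains open.

## Appendix A. Proofs of convergence

### A. Changes of basis, averages, and a least-squares identity

For invertible $Q$, the recursion (2)–(3) is preserved by the *change of basis*

$$(D,D^\star,\bar B,\bar C,\alpha)\mapsto(DQ^{-1},\,D^\star Q^{-1},\,\bar BQ^\top,\,Q\bar CQ^\top,\,Q\alpha).$$

We may therefore analyze each step in a basis of our choice.

For a sequence $(y_t)_t$, define $\operatorname{Av}_0[y]=0$ and $\operatorname{Av}_t[y]=(1-w_t)\operatorname{Av}_{t-1}[y]+w_ty_t$. Since $\sum w_t=\infty$, this averaging preserves limits.

**Lemma 2.** *Let $Y_t=\sum_{s\le t}w_sy_s$. Then $\|\operatorname{Av}_t[y]\|\le2\max_{s\le t}\|Y_s\|$, and $\operatorname{Av}_t[y]\to0$ if $Y_t$ converges. In particular, the following hold almost surely.*

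1. *Averages of bounded martingale differences tend to zero.*
2. *If $y_t$ is a fixed bounded function of the last $m$ draws, then $\operatorname{Av}_t[y]$ tends to its mean.*

*Proof.* Induction gives $\operatorname{Av}_t[y]=Y_t-\operatorname{Av}_t[(Y_{s-1})_s]$, which proves the deterministic claims. In case 1, $Y_t$ converges because $\sum w_t^2<\infty$. In case 2, center $y_t$ and split the series according to $t$ modulo $m$. Each part has independent terms and converges. ∎

**Lemma 3.** *Let $\theta=1$ and define*

$$K_{t-1}=\frac{w_t}{1-w_t}\bar C_{t-1}^{-1},\quad h_t=\alpha_t^\top K_{t-1}\alpha_t,\quad e_t=x_t-D_{t-1}^\star\alpha_t,\quad L_t=D_t^\star\bar C_tD_t^{\star\top}.$$

*The quantities $h_t$, $e_t$ and $L_t\succeq0$ do not depend on the basis. We have*

$$D_t^\star=D_{t-1}^\star+\frac{e_t\alpha_t^\top K_{t-1}}{1+h_t},\tag{4}$$

$$L_t=(1-w_t)L_{t-1}+w_t\Big(x_tx_t^\top-\frac{e_te_t^\top}{1+h_t}\Big).\tag{5}$$

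*Moreover, $K_t\preceq2K_{t-1}$ for large $t$.*

*Proof.* We have $\bar B_t=D_{t-1}^\star\bar C_t+w_te_t\alpha_t^\top$. The Sherman–Morrison formula gives $w_t\bar C_t^{-1}\alpha_t=K_{t-1}\alpha_t/(1+h_t)$, and (4) follows. Put $y=D_{t-1}^\star\alpha_t$. Expanding $L_t=\bar B_t\bar C_t^{-1}\bar B_t^\top$ gives

$$L_t=(1-w_t)L_{t-1}+w_t\Big(yy^\top+ye_t^\top+e_ty^\top+\frac{h_t}{1+h_t}e_te_t^\top\Big).$$

This is (5), since $x_t=y+e_t$. The last claim follows from $\bar C_t\succeq(1-w_t)\bar C_{t-1}$. ∎

### B. Possible limits: proof of Proposition 3

We show that convergence of $\mathcal U_t$ forces $h_t$ to be small most of the time. Identity (5) and $L_t\succeq0$ will then give $R\preceq\Sigma$.

By (A), there is $c_0>0$ such that $\mathbb P(|v^\top x|<c_0)\le\frac14$ for all unit vectors $v$. Put $\pi=\binom pq^{-1}$. Only countably many almost sure statements are used below, and none of them depends on the limit subspace.

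*1) Convergence forces small gains.* Fix a mask $S$. At times with $S_t=S$, define the basis-independent quantity

$$\kappa_t=\max_{z\ne0}\frac{z^\top K_tz}{\|P_SD_tz\|_2^2}.$$

We claim that almost surely, if $P_S\mathcal U_t$ converges, then $\kappa_t\to0$ along these times.

At such a time $P_SD_t=P_SD_t^\star$. Choose a basis in which this matrix has orthonormal columns. Let $z$ be a top unit eigenvector of $K_t$, and put $v=P_SD_tz$. Since $q>k$, there is also a unit vector $v'$ supported on $S$ and orthogonal to $P_S\mathcal U_t$. Given $\mathcal F_t$, with probability at least $\pi/2$,

$$S_{t+1}=S,\qquad|v^\top x_{t+1}|\ge c_0,\qquad|v'^\top x_{t+1}|\ge c_0 .$$

In that case $\alpha_{t+1}=D_t^\top P_Sx_{t+1}$, so $h_{t+1}\ge\kappa_tc_0^2$. By (4),

$$P_SD_{t+1}\alpha_{t+1}=\frac{1}{1+h_{t+1}}P_SD_t\alpha_{t+1}+\frac{h_{t+1}}{1+h_{t+1}}P_Sx_{t+1}.$$

This vector lies in $P_S\mathcal U_{t+1}$ and has norm at most $\|x_{t+1}\|_2$. Its distance from $P_S\mathcal U_t$ is at least $c_0h_{t+1}/(1+h_{t+1})$.

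Thus, whenever $\kappa_t\ge1/j$, the subspace $P_S\mathcal U_t$ moves by an angle bounded below, with conditional probability at least $\pi/2$. If there are infinitely many such times, the conditional Borel–Cantelli lemma gives infinitely many such moves. Taking all integers $j$ proves the claim.

*2) Frozen rows catch up.* Fix a realization with $\mathcal U_t\to\mathcal U$. Choose a set $J_0$ of $k$ rows on which $\mathcal U$ has full rank. For large $t$, hats denote the basis in which the rows $J_0$ of $D_t$ form the identity. Then $\hat D_t\to\hat D$, a basis of $\mathcal U$. Call a mask $S$ *good* if $P_S\hat D$ has rank $k$.

For $J\supseteq J_0$, call a set of times $\mathcal T$ *calm on $J$* if, along $\mathcal T$,

$$\hat K_t\to0\qquad\text{and}\qquad P_J(\hat D_t^\star-\hat D_t)\to0 .$$

We claim that if $\mathcal T$ is calm on $J$ and $S$ is good, then $\{t+1:t\in\mathcal T,\ S_{t+1}=S\}$ is calm on $J\cup S$.

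To see this, work in the basis of time $t$. Both $\alpha_{t+1}$ and $P_Je_{t+1}$ are bounded, so (4) gives $P_JD_{t+1}^\star\to P_J\hat D$. Each row of $D_{t+1}$ comes from $D_t$ or $D_{t+1}^\star$, so $P_JD_{t+1}\to P_J\hat D$ as well. The change of basis from time $t$ to time $t+1$ therefore tends to the identity. The claim follows from $K_{t+1}\preceq2K_t$ and $P_SD_{t+1}=P_SD_{t+1}^\star$.

Now fix a word $(S^1,\dots,S^\ell)$ of masks, depending only on $J_0$, that all contain $J_0$ and together cover all rows. These masks are good. By step 1, the times with $S_t=S^1$ are calm on $S^1$. By induction, the times at which an occurrence of the word ends are calm on all rows. This persists through any bounded number of further good masks.

Let $E_t^m$ be the event that an occurrence of the word ends in $[t-m,t-1]$. It is independent of $(x_t,S_t)$. For large $t$, its probability is a constant $\pi_m>0$, and $\pi_m\to1$ as $m\to\infty$.

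*3) The limit is regular.* Suppose that a mask $S$ is not good. The least singular value $s_{t-1}$ of $P_S\hat D_{t-1}$ then tends to zero. Let $v_{t-1}$ be a corresponding unit left singular vector, chosen arbitrarily when $\hat D_{t-1}$ is undefined. Put

$$E_t'=E_t^1\cap\{S_t=S,\ |v_{t-1}^\top x_t|\ge c_0\}.$$

Since $\mathbb P(E_t'\mid\mathcal F_{t-1})\ge\frac34\pi\mathbf 1_{E_t^1}$, Lemma 2 gives $\liminf\operatorname{Av}_t[\mathbf 1_{E'}]>0$.

Along the times where $E'_t$ holds, work in the basis of time $t-1$. We have $\|\alpha_t\|_2\ge c_0/s_{t-1}\to\infty$. Calmness gives $h_t=o(\|\alpha_t\|_2^2)$ and, eventually, $\|e_t\|_2\ge\frac12\|\alpha_t\|_2-\|x_t\|_2$. Hence $\|e_t\|_2^2/(1+h_t)\to\infty$ along these times. Taking traces in (5) yields $\operatorname{Tr}L_t\to-\infty$, a contradiction.

*4) The limit satisfies $R\preceq\Sigma$.* All masks are now good. Fix $m$. Along the times where $E_t^m$ holds, step 2 gives

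$$h_t\to0,\qquad e_t-\big(I-\hat DW_{M_t}(\hat D)^\top\big)x_t\to0 .$$

By Lemma 2, for each $S$, the averages of $\mathbf 1_{E_t^m}\mathbf 1_{S_t=S}\,x_tx_t^\top$ tend to $\pi_m\pi\Sigma$. Discarding the negative semidefinite term of (5) at all other times, we obtain

$$0\preceq L_t\preceq\Sigma-\pi_mR(\mathcal U)+o(1).$$

Letting $t\to\infty$ and then $m\to\infty$ gives $R(\mathcal U)\preceq\Sigma$. Lemma 1(3) concludes the proof. ∎

### C. Convergence: proof of Proposition 4

Put $\varpi=\sum_tw_t^2$. We may assume that $\varpi$, and hence every $w_t$, is small, since otherwise the bound is trivial for large $c$.

*1) A stopping time.* We choose bases recursively, as specified in step 2, so that $D_t^{\star\top}\Sigma^{-1}D_t^\star=I$. In these bases, write $Z_t$, $C_t$ and $\Delta_t$ for $D_t^\star$, $\bar C_t$ and $D_t-D_t^\star$.

The set $\mathcal K$ is compact and consists of regular subspaces. Choose $b$ such that the eigenvalues of $C_0$, and of $\Gamma_\theta(Z)$ for all normalized $Z$ with span in $\mathcal K$, lie in $[2/b,b/2]$.

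Fix $a'\in(a,\Phi(D_0))$. The compact set $\mathcal K'=\mathcal K\cap\{\Phi\ge a'\}$ lies in the interior of $\mathcal K$. Choose $0<\gamma<\min(\Phi(D_0)-a',\frac1{2b})$ so small that $Z+\Delta$ is regular for every such $Z$ and every $\|\Delta\|_F\le\gamma$.

Let $T$ be the first time at which one of the following fails:

$$\operatorname{span}Z_t\in\mathcal K',\qquad b^{-1}I\preceq C_t\preceq bI,\qquad\|\Delta_t\|_F\le\gamma.\tag{6}$$

The estimates below hold for $t\le T$, with deterministic constants independent of $t_0$.

*2) One step.* Drop the index $t-1$ from $Z$, $C$ and $\Delta$. Put $\tilde\alpha=W_{M_t}(Z)^\top x_t$ and $\zeta_t=w_t^2+w_t\|\Delta\|_F$. Then $\alpha_t=\tilde\alpha+O(\|\Delta\|_F)$. In the basis of time $t-1$,

$$\begin{aligned}
D_t^\star&=Z+w_t\Xi+O(\zeta_t),\qquad \Xi=(x_t-\theta Z\tilde\alpha)\tilde\alpha^\top C^{-1},\\
\bar C_t&=C+w_t(\theta\tilde\alpha\tilde\alpha^\top-C)+O(\zeta_t).
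\end{aligned}$$

Let $Q_1=Z^\top\Sigma^{-1}D_t^\star$. Then $D_t^\star Q_1^{-1}=Z+Y$, with $Z^\top\Sigma^{-1}Y=0$ and $Y=O(w_t)$. We restore the normalization by the change of basis

$$Q=(I+Y^\top\Sigma^{-1}Y)^{1/2}Q_1=I+w_tZ^\top\Sigma^{-1}\Xi+O(\zeta_t).$$

Put $F=\frac12\nabla\Phi(Z)=W-\Sigma^{-1}Z$, so that $F^\top Z=0$. We have

$$\mathbb E[\Xi\mid\mathcal F_{t-1}]=\big(\Sigma F+Z(I-\theta(H+N))\big)C^{-1}.$$

Since $C_t=Q\bar C_tQ^\top$, the coefficient of $w_t$ in the conditional mean of $C_t-C$ is

$$\theta(H+N)-C+2\big(I-\theta(H+N)\big)=\Gamma_\theta(Z)-C .$$

Together with a Taylor expansion of the basis-independent function $\Phi$, this gives

$$\Phi(Z_t)=\Phi(Z)+2w_t\operatorname{Tr}(F^\top\Sigma FC^{-1})+\xi_t,\tag{7}$$

$$C_t=(1-w_t)C+w_t\Gamma_\theta(Z)+\xi_t'.\tag{8}$$

Each of $\xi_t$ and $\xi_t'$ is the sum of a martingale difference of size $O(w_t)$ and a term $O(\zeta_t)$. We set both to zero for $t>T$.

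*3) The errors are summable.* With full updates, $\Delta_t=0$. With frozen rows, $\Delta_t=(I-P_{S_t})\Delta_{t-1}+O(w_t)$. Each row is selected with probability $1/r$, so in both cases

$$\mathbb E\big[\|\Delta_t\|_F^2\mid\mathcal F_{t-1}\big]\le\Big(1-\frac1{2r}\Big)\|\Delta_{t-1}\|_F^2+O(w_t^2).$$

As $\Delta_0=0$, we obtain $\mathbb E\sum_{t\le T}\|\Delta_t\|_F^2=O(\varpi)$, and hence $\mathbb E\sum_{t\le T}\zeta_t=O(\varpi)$. The series $\sum\xi_t$ and $\sum\xi_t'$ therefore converge almost surely.

By the inequalities of Doob and Markov, with probability $1-O(\varpi)$, all their partial sums have norm at most $\gamma$, and $\|\Delta_t\|_F\le\gamma$ for all $t\le T$. We work on this event.

*4) Convergence.* Suppose that $T<\infty$. Since the step is small, $\operatorname{span}Z_T\in\mathcal K$. By (7), $\Phi(Z_T)\ge\Phi(D_0)-\gamma>a'$. By (8) and Lemma 2, $C_T$ is within $2\gamma$ of a convex combination of matrices with eigenvalues in $[2/b,b/2]$. Thus (6) holds at time $T$, a contradiction.

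So $T=\infty$. Since $\Phi$ is bounded on $\mathcal K$, (7) shows that $\Phi(Z_t)$ converges and that $\sum_tw_tg_t<\infty$, where $g_t=\|F(Z_{t-1})\|_F^2$. We also have $|g_{t+1}-g_t|=O(w_t)$. For a nonnegative sequence, these two properties and $\sum w_t=\infty$ imply $g_t\to0$ [4, Lemma A.6].

Since $\Delta_t\to0$, the conclusions transfer from $\operatorname{span}Z_t$ to $\mathcal U_t$. Taking $\gamma$ smaller at the outset if necessary, (6) also ensures that $\mathcal U_t\in\mathcal K$ for all $t$.

*5) Shrinkage.* Let $\theta=1$. In the normalized bases, $H=I+F^\top\Sigma F\succeq I$. Lemma 1(1) gives $H+N\succeq(1+\beta)I$, so $\Gamma_1\preceq(1-\beta)I$. By (8) and Lemma 2, $C_t\preceq I$ eventually.

Fix $y\neq0$ and put $n_t=y^\top\bar C_t^{-1}y$ in the original basis. Expanding the inverse in the basis of time $t-1$ gives, for an $\mathcal F_{t-1}$-measurable vector $z\ne0$,

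$$\log n_t-\log n_{t-1}=w_t\Big(1-\frac{z^\top(H+N)z}{z^\top Cz}\Big)+\xi_t'',$$

where $\xi''_t$ has the same form as $\xi_t$. The first term is eventually at most $-\beta w_t$, so $n_t\to0$. Taking for $y$ the coordinate vectors gives $\bar C_t^{-1}\to0$.

The matrix $D_t^\star\bar C_tD_t^{\star\top}=Z_tC_tZ_t^\top$ is bounded, so $D_t^\star\to0$. Finally, write $D_t^\star=Z_t\tilde Q_t$. Then $\tilde Q_t\to0$, and $D_t=(Z_t+\Delta_t)\tilde Q_t\to0$. ∎

### D. Penalized limits: proof of Proposition 6

Near a regular dictionary, the penalized code is bounded and continuous. For each integer $j$, apply Lemma 2(1) to the martingale parts of $x_t\alpha_t^\top$ and $\alpha_t\alpha_t^\top$, multiplied by the indicator that $D_{t-1}^\top MD_{t-1}\succeq I/j$ for all masks. This shows that almost surely, if $D_t\to D$ with $D$ regular,

$$\bar B_t\to B=\mathbb E[x\alpha^\top],\qquad\bar C_t\to C=\mathbb E[\alpha\alpha^\top].$$

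For large $t$, no atom of $D_t$ vanishes on $S_t$. The balls in the dictionary step thus have positive radii, and the Karush–Kuhn–Tucker conditions give

$$P_{S_t}(\bar B_t-D_t\bar C_t)=P_{S_t}D_tA_t$$

for a diagonal $A_t\succeq0$. Each mask $S$ occurs infinitely often and $P_SD$ has full rank. Passing to the limit gives $P_S(B-DC)=P_SDA_S$ with $A_S\succeq0$ diagonal.

Any two rows share a mask, and every mask meets the support of every atom. Hence $A_S=A$ does not depend on $S$, and

$$B=D(C+A).\tag{9}$$

Multiplying by $W^\top$ gives $W^\top B-C=A\succeq0$. For every $y$, this reads

$$\mathbb E(y^\top\alpha)^2\le\mathbb E[(y^\top W^\top x)(y^\top\alpha)].$$

The Cauchy–Schwarz inequality yields $C\preceq H$.

Let $n=(\operatorname{Tr}H)^{1/2}$, and let $\rho_D$ be the minimum in the statement. Since $D^\top W=I$ and the atoms have norm at most one, $n^2\ge k\sigma_p$. In $L^2$ norm, $\|\alpha\|\le n$, while $\|W_M^\top x\|\ge\sqrt{1+\beta}\,n$ by Lemma 1(1). Optimality of the code gives

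$$W_M^\top x-\alpha\in\lambda(D^\top MD)^{-1}\partial\Omega(\alpha).$$

Consequently,

$$\big(\sqrt{1+\beta}-1\big)n\le\frac\lambda{\rho_D}\big((1-\nu)\sqrt k+\nu n\big),$$

which proves the stated bound.

If $\nu=1$, then $B=\frac12\Sigma\nabla\Psi(D)$, where $\Psi(D)=\mathbb E\log\det(D^\top MD+\lambda I)$. Equation (9) becomes $\nabla\Psi(D)=2\Sigma^{-1}D(C+A)$. Since $C+A$ is symmetric, this is the Lagrange condition for fixed $D^\top\Sigma^{-1}D$. ∎

## Appendix B. Algebraic details

### A. Proof of Lemma 1

(1) Fix $y\in\mathbb R^k$, and let $X_i$ be the $i$-th entry of $W_My$. It vanishes unless $i\in S$, so Cauchy–Schwarz gives $(\mathbb EX_i)^2\le\mathbb EX_i^2/r$. Thus $\operatorname{Var}X_i\ge(r-1)(\mathbb EX_i)^2$, and

$$y^\top Ny\ge\sigma_p\sum_i\operatorname{Var}X_i\ge(r-1)\sigma_p\|Wy\|_2^2\ge\beta\,y^\top Hy .$$

(2) We have $\frac12\nabla\Phi(D)=W-\Sigma^{-1}D(D^\top\Sigma^{-1}D)^{-1}$. If this vanishes, the columns of $\Sigma W$ lie in $\operatorname{span}D$. Conversely, suppose that $\Sigma W=DA$. Multiplication by $W^\top$ gives $A=H$. Multiplication by $D^\top\Sigma^{-1}$ gives $A=(D^\top\Sigma^{-1}D)^{-1}$, so the gradient vanishes.

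(3) Expanding $R$ gives

$$\Sigma-R=\Sigma WD^\top+DW^\top\Sigma-D(H+N)D^\top .$$

The associated quadratic form vanishes at every $y\perp\operatorname{span}D$. If $\Sigma-R\succeq0$, it follows that $0=(\Sigma-R)y=DW^\top\Sigma y$ for all such $y$. By (2), $D$ is stationary. At any stationary point, $\Sigma-R=D(H-N)D^\top$, which completes the equivalence. ∎

### B. Proof of Proposition 1

Put $\tau=(r-1)\sigma_p$. By Proposition 3 and Lemma 1, any limit $\mathcal U$ satisfies

$$W^\top(\Sigma-\tau I)W\succeq H-N\succeq0,\qquad\mathcal U=\operatorname{span}(\Sigma W).\tag{10}$$

Since $W$ has rank $k$, the Courant–Fischer theorem gives $\sigma_k\ge\tau$. This proves the first claim.

Suppose now that $\tau>\sigma_{k+1}$. Use an eigenbasis of $\Sigma$, and split $x=(x',x'')$ after the first $k$ coordinates. By (10), the top block of $W$ is invertible. We may therefore choose the basis of $\mathcal U$ so that $W=\binom IY$. Then (10) gives

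$$(\tau-\sigma_{k+1})Y^\top Y\preceq Y^\top(\tau I-\Lambda_2)Y\preceq\Lambda_1 .$$

The vector $(x',\Lambda_2Y\Lambda_1^{-1}x')$ belongs to $\mathcal U$. Using it to approximate $x$, and noting that $\mathbb E[x''x'^\top]=0$, we obtain

$$\mathcal E(\mathcal U)\le\operatorname{Tr}(\Lambda_1^{-1}Y^\top\Lambda_2^2Y)\le\frac{k\sigma_{k+1}^2}{\tau-\sigma_{k+1}}.\qquad∎$$

### C. Proof of Proposition 5

Let $D$ be an orthonormal basis of $\mathcal U$. Since $\mathbb EM=I$, Jensen's inequality gives $e^{-\Phi(\mathcal U)}\ge\det(D^\top\Sigma^{-1}D)$.

Express $D$ in an eigenbasis of $\Sigma$. For each set $J$ of $k$ rows, let $\pi_J$ be the square of the corresponding minor. By the Cauchy–Binet formula, for all $z\in\mathbb R^p$,

$$\det(D^\top\operatorname{diag}(z)D)=\sum_J\pi_J\prod_{i\in J}z_i .$$

Evaluating and differentiating at $z=(1,\dots,1)$ shows that $\sum_J\pi_J=1$ and $\operatorname{Tr}(D^\top\Sigma D)=\sum_J\pi_J\sum_{i\in J}\sigma_i$.

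For a given $J$, pair the indices $j\le k$ outside $J$ with the indices $i>k$ in $J$. Each ratio $\sigma_j/\sigma_i$ is at least one, so

$$\sum_{j\le k}\sigma_j-\sum_{i\in J}\sigma_i\le\sigma_{k+1}\sum_{(j,i)}\Big(\frac{\sigma_j}{\sigma_i}-1\Big)\le\sigma_{k+1}\Big(e^{\Phi^\star}\prod_{i\in J}\sigma_i^{-1}-1\Big).$$

Averaging with the weights $\pi_J$ proves the first bound.

For the second, put $G=V^\top MV$. Then $\mathbb EG=I$ and $\Phi^\star-\Phi(V)=\mathbb E\operatorname{Tr}(G-I-\log G)$. For $z\ge\rho$,

$$z-1-\log z=(z-1)^2\int_0^1\frac{s\,ds}{1+s(z-1)}\le(z-1)^2\log(e/\rho).$$

Distinct diagonal entries of $M$ are negatively correlated, so

$$\mathbb E\|G-I\|_F^2=\sum_{i,j}\operatorname{Cov}(M_{ii},M_{jj})\langle v_i,v_j\rangle^2\le(r-1)\chi.\tag{11}$$

Combining these estimates proves the claim. ∎

### D. Proof of Proposition 2

All constants below are independent of $p$. By Proposition 5, $\Phi(V)>\Phi^\star-\varepsilon$ when $\chi_0$ is small in terms of $\varepsilon$.

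Let $\phi_1,\dots,\phi_k$ be the principal angles between $\mathcal U$ and $\operatorname{span}V$. Since $\Sigma=V(\Lambda_1-\sigma I)V^\top+\sigma I$, we have

$$\mathcal E(\mathcal U)\ge(\sigma_k-\sigma)\sum_j\sin^2\phi_j .$$

By Proposition 5, every subspace in $\mathcal K=\{\Phi\ge\Phi^\star-\varepsilon\}$ therefore has a basis $V+Y$, with $V^\top Y=0$ and $\|Y\|_F=O(\sqrt\varepsilon)$. Since $\|M\|=r$ and $G\succeq\rho I$, both $\Gamma_1$ and the Hessian of $\Phi$ are Lipschitz in $Y$ on a ball of fixed radius, with constants independent of $p$.

At $Y=0$, we have $V^\top W_M=I$ and $W_M^\top W_M=rG^{-1}$. Hence $H+N=\Lambda_1-\sigma I+r\sigma\,\mathbb EG^{-1}$. By (C) and (11), $\mathbb E\|G^{-1}-I\|=O(\sqrt\chi)$, so

$$\Gamma_1(V)=\Lambda_1-(r-1)\sigma I+O(\sqrt\chi).$$

Next, put $G'=V^\top MY+Y^\top MV$. The second derivative of $\Phi(V+sY)$ at $s=0$ equals

$$2\,\mathbb E\operatorname{Tr}(G^{-1}Y^\top MY)-\mathbb E\operatorname{Tr}\big[(G^{-1}G')^2\big]-\frac2\sigma\operatorname{Tr}(\Lambda_1Y^\top Y).$$

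The middle trace is nonnegative. The second derivative is therefore at most

$$-2\big(\sigma_k/\sigma-1-O(\sqrt\chi)\big)\|Y\|_F^2 .$$

For small $\varepsilon$ and $\chi_0$, it follows that $\Gamma_1\succ0$ and that $\Phi$ is strictly concave on a ball of the chart containing $\mathcal K$. Thus $\mathcal K$ is connected, and its only stationary point is the unique global maximizer of $\Phi$. Proposition 4 gives convergence to this point, since $\sum_tw_t^2\to0$ as $t_0\to\infty$.

If $k=1$ and the entries of $V$ are $\pm p^{-1/2}$, then $G=1$ for every mask. In that case $\Phi(V)=\Phi^\star$ and all the terms $O(\sqrt\chi)$ vanish. ∎
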